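# Nonlinear Capacitors Accelerate Distributed Mirror Descent on Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the RLC distributed mirror descent method of Yu and Açıkmeşe on a ring of $N$ nodes, with step size and edge weights independent of $N$. With a quadratic mirror map, its iterates need order $N^2$ steps to agree. We show that a mirror map with bounded, strictly monotone curvature reduces this to order $N$: the consensus error of the last iterate is $\mathcal O(N/k)$, and this rate is sharp. No linear protocol whose coefficients are independent of the node, the time and $N$ achieves this scaling. We also obtain a last-iterate rate $\mathcal O(\sqrt{N/k})$ for smooth convex objectives.

**Index Terms.** Distributed optimization, mirror descent, consensus, nonlinear waves.

## I. Introduction

Distributed mirror descent minimizes a sum of convex functions over a graph, using a mirror map adapted to the decision variable. The method of Yu and Açıkmeşe [1], which builds on [2], discretizes an RLC circuit. Its resistors and inductors sit on the edges and are linear. Its capacitors sit on the nodes, and their nonlinearity is the mirror map. The resulting dynamics is a damped wave equation, whereas classical averaging follows a heat equation.

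A wave crosses a ring of $N$ nodes in order $N$ steps, while heat needs order $N^2$. However, a linear wave keeps circulating, and the resistors need order $N^2$ steps to damp it. The usual remedies supply extra information; see Table I. Momentum and Chebyshev methods [4], [5] use an estimate of $N$ or of the spectral gap. Running averages [1] and polynomial iterations [6] count the steps since the data last changed. Smooth nonlinear updates do not help when each node stores one number [3]. In analyses of distributed mirror descent, the nonlinearity of the mirror map typically appears as an obstacle to mixing [7]. This leads to the following question.

*Can the nonlinearity of the capacitors, by itself, improve how the method scales with the size of the network?*

We show that it can. Our contributions are as follows.

1. If the mirror map has bounded curvature and a nonvanishing third derivative, the unmodified method reaches consensus error $\delta$ on a ring in $\mathcal O(N/\delta)$ iterations. This holds from every state of bounded mean energy.
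2. For an average of smooth convex objectives, the disagreement and the gradient at the last iterate are $\mathcal O(\sqrt{N/k})$.
3. The bound $N/\delta$ is sharp for small $\delta\ge 1/N$. Quadratic mirror maps, and all linear protocols with fixed coefficients, need $\Omega(N^2)$ iterations even for constant $\delta$.

**Table I.** Iterations needed to reach a small root-mean-square consensus error $\delta\geq 1/N$ on a ring, from bounded data.

| Algorithm | Extra information | Iterations |
|---|---|---|
| Momentum, Chebyshev [4], [5] | size or spectral gap | $\mathcal O(N\log(1/\delta))$ |
| Running average of RLC iterates [1] | iteration counter | $\mathcal O(N/\delta)$ |
| Linear, fixed coefficients (Theorem 4) | none | $\Omega(N^2)$ |
| RLC, nonlinear capacitors (Theorems 1, 3) | none | $\Theta(N/\delta)$ |

The intuition is that nonlinear waves steepen into shocks, which resistors dissipate quickly. The closest earlier results therefore concern conservation laws. Glimm and Lax [8] proved $1/t$ decay for periodic solutions of small oscillation. Chen and Frid [9] proved decay of large bounded periodic solutions, without a rate. Talamini [10] proved decay of bounded vanishing-viscosity solutions on the line. These results do not apply to an explicit iteration for which only an energy bound is available.

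Our proof borrows three tools: the pairing of conservation laws from compensated compactness [11], [12], conservation laws supported in half-planes [13], and interaction functionals of Varadhan's type, as used in [14]. We combine them in a functional that records the cyclic order of three conserved densities.

After preliminaries in §II, we rewrite the method in §III and analyze consensus in §IV. We add objective functions in §V, prove lower bounds in §VI, and conclude in §VII.

## II. Preliminaries

For $a\in\mathbb R^N$, let $\langle a\rangle=\frac1N\sum_i a_i$, $\|a\|^2=\langle a^2\rangle$ and $\operatorname{Var}(a)=\|a-\langle a\rangle\|^2$. Thus $\|\cdot\|$ is the root-mean-square norm. Products and scalar functions act entrywise. For $U=(q,p)$, squared norms and variances are summed over the two components.

We write $A\lesssim B$ or $A=\mathcal O(B)$ when the implied constant depends only on the data $\psi,\alpha,l,r,\beta,R$ of Assumption 1 below. In particular, it does not depend on $N$. The symbols $c_0,C$ denote positive constants of this kind, and $C_h$ may also depend on a parameter $h$.

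### A. Graph theory

On the ring $\mathbb Z/N\mathbb Z$, let $(Da)_i=a_{i+1}-a_i$ and $(\bar Da)_i=a_i-a_{i-1}$. Then $\langle a\,\bar Db\rangle=-\langle b\,Da\rangle$ and $\|Da\|=\|\bar Da\|\le2\|a\|$. Summing differences around the ring gives

$$\operatorname{Var}(a)\le N^2\|Da\|^2,\qquad \max_i a_i^2\le\|a\|^2+2N\|a\|\|Da\|.\tag{1}$$

For $i,j,m\in\{1,\dots,N\}$, define the cyclic orientation

$$\sigma(i,j,m)=\operatorname{sgn}(j-i)+\operatorname{sgn}(m-j)+\operatorname{sgn}(i-m)\in\{0,\pm1\}.$$

The form $T(a,b,c)=N^{-2}\sum_{i,j,m}\sigma(i,j,m)a_ib_jc_m$ is invariant under cyclic permutation of its arguments, and

$$|T(a,b,c)|\le N\langle|a|\rangle\langle|b|\rangle\langle|c|\rangle.\tag{2}$$

**Lemma 1.** *If $\tilde J_i=J_i+J_{i-1}$, then $T(\bar DJ,b,c)=\langle\tilde Jb\rangle\langle c\rangle-\langle\tilde Jc\rangle\langle b\rangle$.*

*Proof.* For $j<m$, the value $\sigma(i,j,m)$ is $-1$ if $j<i<m$, zero if $i\in\{j,m\}$, and $1$ otherwise. Telescoping gives $\sum_i\sigma(i,j,m)(\bar DJ)_i=\tilde J_j-\tilde J_m$. By antisymmetry this holds for all $j,m$. Multiply by $b_jc_m/N^2$ and sum. ∎

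### B. Convex analysis

If $\Phi:\mathbb R\to\mathbb R$ is convex and $L$-smooth, meaning that $\Phi'$ is $L$-Lipschitz, then

$$\Phi(b)-\Phi(a)\le\Phi'(b)(b-a)-\tfrac1{2L}(\Phi'(b)-\Phi'(a))^2.\tag{3}$$

Exchanging $a,b$ and adding gives

$$(\Phi'(b)-\Phi'(a))(b-a)\ge\tfrac1L(\Phi'(b)-\Phi'(a))^2.\tag{4}$$

## III. Method

Node $i$ holds a scalar $x_i$ and a convex function $f_i$, and the goal is to minimize $F=\sum_if_i$. Edge $\{i,i+1\}$ holds a scalar $u_i$. With mirror map $\psi$, step size $\alpha$ and uniform edge weights $l,r$, the method of [1] is

$$\begin{aligned}\psi'(x^{k+1})&=\psi'(x^k)+\alpha\big(r\bar DDx^k+\sqrt l\,\bar Du^k-f'(x^k)\big),\\ u^{k+1}&=u^k+\alpha\sqrt l\,Dx^{k+1},\end{aligned}\tag{RLC}$$

where $f'(x)_i=f_i'(x_i)$.

We express the state in charges and currents relative to a reference value $y\in\mathbb R$. Let $\pi(y)$ be the zero-mean vector with $(\bar D\pi(y))_i=\alpha(f_i'(y)-F'(y)/N)$, and set

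$$U_y^k=(q^k,p^k)=\Big(\psi'(x^k)-\psi'(y),\ \ \alpha\sqrt l\,(u^k-\langle u^1\rangle)-\pi(y)\Big).$$

Since (RLC) conserves $\langle u^k\rangle$, we have $\langle p^k\rangle=0$. Define

$$\mu=\alpha^2l,\qquad\theta=\frac r{\alpha l},\qquad\varphi_y(q)=\mu\big((\psi')^{-1}(\psi'(y)+q)-y\big).$$

Then $\varphi_y(q^k)=\mu(x^k-y)$, and (RLC) takes the form

$$U^{k+1}=U^k+\big(\bar D(p^k+\theta Dv^k),\ Dv^{k+1}\big)+s^k,\qquad v^k=\varphi(q^k),\tag{5}$$

with $\varphi=\varphi_y$ and source

$$s^k=\big(-g^k-\alpha F'(y)/N,\ 0\big),\qquad g_i^k=\alpha\big(f_i'(x_i^k)-f_i'(y)\big).\tag{6}$$

We will also use (5) with other sources. Throughout, $d_k=\|Dq^k\|^2+\|Dp^k\|^2$.

**Remark 1.** Without sources, long waves of (5) formally obey $\partial_tq=\partial_zp$, $\partial_tp=\partial_z\varphi(q)$. This is the $p$-system of gas dynamics. Its wave speed $\sqrt{\varphi'(q)}$ is constant exactly when $\psi$ is quadratic. The limit is motivation only, and all proofs below concern the iteration itself.

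## IV. Convergence

We work under the following conditions.

**Assumption 1.**

1. The graph is a ring with $N\ge3$ nodes. The numbers $\alpha,l,r,\beta>0$ satisfy $\alpha l\le r$ and $\alpha(\beta+4r)\le1$.
2. The mirror map $\psi\in C^4(\mathbb R)$ satisfies $1\le\psi''\le M$ for some $M$. The derivatives $\psi'''$ and $\psi''''$ are bounded, and $\psi'''$ never vanishes.
3. Each $f_i$ is convex and $(\beta/N)$-smooth, and $F$ has a minimizer $x^\star$. The quantities $|x^\star|$, $\sum_i|f_i'(x^\star)|$, $\|x^1\|$ and $\|u^1\|$ are at most $R$.

Part 1 is the step size rule of [1, Thm. 1], with the largest Laplacian eigenvalue bounded by $4r$. An example for Part 2 is $(\psi')^{-1}(q)=(3q+\sqrt{1+q^2})/4$. Part 3 says that $F$ is an average of $\beta$-smooth losses.

We first strengthen the energy inequality of [1], so that it also controls differences of currents. For this we add a cross term, a device familiar from viscous gas dynamics [15]. With $\Phi_y(q)=\int_0^q\varphi_y$ and $v=\varphi_y(q)$, let

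$$W_y(U)=\langle\Phi_y(q)\rangle+\tfrac12\|p\|^2+\kappa\langle p\,Dv\rangle.$$

**Lemma 2.** *For a small constant $\kappa>0$, we have $\|U\|^2\lesssim W_y(U)\lesssim\|U\|^2$ for all $y$. Let $U^+$ be one step of (5) from $U$, with $\varphi=\varphi_y$ and source $(-g,0)$. If $\langle vg\rangle\ge\frac{\mu N}{\alpha\beta}\|g\|^2$, then*

$$W_y(U^+)\le W_y(U)-c_0\big(\|Dq\|^2+\|Dp\|^2+N\|g\|^2\big).$$

*The condition $\psi'''\ne0$ is not needed here.*

By (4), the vector $g^k$ in (6) satisfies this hypothesis.

*Proof.* Note that $\mu/M\le\varphi_y'\le\mu$. Write $\Delta q=q^+-q$, $\Delta v=v^+-v$, $\beta'=\alpha\beta/N$ and $H=\langle\Phi_y(q)\rangle+\frac12\|p\|^2$. By (3) and summation by parts,

$$H^+-H\le-\theta\langle Dv^+Dv\rangle+\tfrac12\|Dv^+\|^2-\langle v^+g\rangle-\tfrac1{2\mu}\|\Delta v\|^2.$$

We have

$$\begin{aligned}-\theta\langle Dv^+Dv\rangle&\le-\tfrac\theta2\big(\|Dv\|^2+\|Dv^+\|^2\big)+2\theta\|\Delta v\|^2,\\ -\langle v^+g\rangle&\le-\tfrac\mu{2\beta'}\|g\|^2+\tfrac{\beta'}{2\mu}\|\Delta v\|^2.\end{aligned}$$

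Since $\theta\ge1$ and $4\theta\mu+\beta'\le1$, it follows that

$$H^+-H\le-\tfrac\theta2\|Dv\|^2-\tfrac\mu{2\beta'}\|g\|^2.\tag{7}$$

Next, $\bar Dp=\Delta q-\theta\bar DDv+g$, so

$$\langle p^+Dv^+\rangle-\langle p\,Dv\rangle=\|Dv+D\Delta v\|^2-\langle\Delta v\,\Delta q\rangle+\langle\Delta v\,(\theta\bar DDv-g)\rangle.$$

Here $\|D\Delta v\|^2\le4\mu\langle\Delta v\,\Delta q\rangle$ and $4\mu\le4\alpha r<1$. By Young's inequality, the right side is at most $-c_0\|\Delta q\|^2+C(\|Dv\|^2+\|g\|^2)$. Add $\kappa$ times this bound to (7), and use

$$\|Dq\|^2+\|Dp\|^2\lesssim\|Dv\|^2+\|\Delta q\|^2+\|g\|^2.$$

Finally, $H$ is comparable to $\|U\|^2$ and $|\langle p\,Dv\rangle|\lesssim\|U\|^2$, which gives the first claim. ∎

For consensus, Lemma 2 and (1) give only the diffusive rate $N/\sqrt k$. To improve it, we show that a state of large variance cannot persist without dissipating energy.

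Fix $y$ and $\varepsilon>0$ with $|y|,\varepsilon\lesssim1$. Dividing $U,v,s$ by $\varepsilon$ preserves (5), with

$$\varphi(q)=\varphi_y(\varepsilon q)/\varepsilon.$$

The next two lemmas use this rescaled $\varphi$. A *conservation pair* consists of a density $\eta(q,p)$ and a flux $G(q,p)$, both in $C^2(\mathbb R^2)$, such that

$$G_p=\eta_q,\qquad G_q=\varphi'(q)\eta_p.\tag{8}$$

It has *size at most $A$* if $|\eta_{pp}|,|G_{pp}|\le A$ everywhere and $|\eta|,|G|,|\eta_p|,|G_p|\le A$ at the origin. Since $\eta_{qp}=G_{pp}$ and $\eta_{qq}=\varphi'\eta_{pp}$, the whole Hessian of $\eta$ is then $\mathcal O(A)$. Hence

$$|\nabla\eta|+|\nabla G|\lesssim A(1+|U|),\qquad|\eta|+|G|\lesssim A(1+|U|)^2.\tag{9}$$

Given three pairs $(\eta^n,G^n)$, evaluated at the entries of $U^k$, define

$$\Lambda_k=\sum_{\rm cyc}\langle\eta^3\rangle\,\langle G^1\eta^2-G^2\eta^1\rangle,$$

where the sum runs over the cyclic permutations of $(1,2,3)$.

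**Lemma 3.** *Suppose (5) holds for $k$ in a finite interval $\mathcal K$, with $\|U^k\|,\|U^{k+1}\|\le1$. For three pairs of size at most one,*

$$\Big|\sum_{k\in\mathcal K}\Lambda_k\Big|\lesssim N+\sum_{k\in\mathcal K}\big(\sqrt{d_k}+Nd_k+N\|s^k\|\big).$$

*Proof.* We first derive a balance law for each density, and then apply Lemma 1.

*Part 1):* Fix $k$ and drop it from the notation. Put $e=d+\|s\|^2$ and $z_i=v_{i+1}^+-v_i$. Then

$$Dv^+=\bar Dv+\bar Dz,\qquad\|U^+-U\|^2+\|z\|^2\lesssim e\lesssim1.$$

Taylor's formula gives, entrywise,

$$\eta(U^+)-\eta(U)=\eta_q\bar Dp+\eta_p\bar Dv+\theta\eta_q\bar DDv+\eta_p\bar Dz+\nabla\eta\cdot s+\mathcal O(|U^+-U|^2).$$

By (8), $\mathrm dG=\eta_q\,\mathrm dp+\eta_p\,\mathrm dv$. As $\nabla\eta$ is Lipschitz, the first two terms on the right sum to $\bar DG+\mathcal O(|\bar DU|^2)$. Apply the discrete product rule to the next two terms. We obtain

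$$\eta(U^+)-\eta(U)=\bar DJ+\rho,\qquad J=G+\theta\eta_qDv+\eta_pz,\tag{10}$$

where $\langle|\rho|\rangle\lesssim e+\|s\|\lesssim d+\|s\|$.

*Part 2):* Let $m=1+\max_i(|U_i|+|U_i^+|)$. We have $m^2\lesssim N$, and (1) gives $m^2\lesssim1+N\sqrt e$. By (9),

$$\langle|\eta|\rangle\lesssim1,\qquad\|\eta\|+\|G\|\lesssim m,\qquad\|\eta(U^+)-\eta(U)\|+\|\tilde J-2G\|\lesssim m\sqrt e,$$

and the first two bounds hold at both $U$ and $U^+$.

Set $I=T(\eta^1,\eta^2,\eta^3)$. Expand $I^+-I$ by updating one argument at a time, and insert (10). By (2), the terms containing $\rho$ contribute $\mathcal O(N(d+\|s\|))$. By Lemma 1, the rest is a signed sum of six products $\langle\tilde J\eta\rangle\langle\eta\rangle$, in which some densities are evaluated at $U^+$.

In each product, the first factor is $\mathcal O(m^2)$ and equals $2\langle G\eta(U)\rangle+\mathcal O(m^2\sqrt e)$. The second factor is $\mathcal O(1)$ and, by (10), equals $\langle\eta(U)\rangle+\mathcal O(d+\|s\|)$. The leading terms sum to $2\Lambda$. Therefore

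$$I^+-I=2\Lambda+\mathcal O\big(\sqrt d+Nd+N\|s\|\big).$$

Sum over $k$, and use $|I|\lesssim N$ from (2). ∎

We now construct pairs for which $\Lambda_k$ detects disagreement. Define

$$c=\sqrt{\varphi'},\qquad a(q)=\int_0^qc,\qquad b=\frac12\frac{\mathrm d\ln c}{\mathrm da}=\frac{\varphi''}{4c^3},$$

and regard $b$ as a function of $a$. By Assumption 1, $1\lesssim c\lesssim1$, the function $b$ has constant sign, and

$$\int_{\mathbb R}|b|\,\mathrm da\le\tfrac14\ln M,\qquad|b|\lesssim\varepsilon,\qquad|b'|\lesssim\varepsilon^2,\qquad|b(a)|\gtrsim\varepsilon\ \text{ for }|a|\lesssim1.\tag{11}$$

Fix a smooth function $\chi$ supported in $(-1,0)$ with $\int\chi^2=1$.

**Lemma 4.** *Let $0<h\le1$ and $|t|\lesssim1$, and let $w$ be any of the four functions $\pm a(q)\pm p$. There are three pairs of size at most $C_h$ with the following properties.*

1. *Pairs 1 and 2 vanish where $w\ge t$, and pair 3 vanishes where $w\le t$.*
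2. *$(w-t-h)_+^2\lesssim\eta^3\lesssim(w-t)^2$.*
3. *The first two pairs satisfy*
$$G^1\eta^2-G^2\eta^1\ge|b|\,h\,\chi\big(\tfrac{w-t}h\big)^2-C\varepsilon^2h^2\mathbf 1_{[t-h,t]}(w)-C\varepsilon^4h^4.$$

*Proof.* Reflecting $p$ and negating $G$ preserves (8). Reflecting $q$ and negating $G$ turns pairs for $-\varphi(-q)$ into pairs for $\varphi$, and $-\varphi(-q)$ also satisfies (11). Exchanging pairs 1 and 2 reverses the sign in property 3. It therefore suffices to treat $w=a+p$ and to prove property 3 up to this exchange.

Use $(a,w)$ as coordinates, and write

$$\eta=(P+Q)/\sqrt c,\qquad G=\sqrt c\,(P-Q).$$

Since $\partial_p=\partial_w$ and $\partial_q=c(\partial_a+\partial_w)$, equations (8) follow from $P_a=bQ$ and $Q_a+2Q_w=bP$. Given a smooth profile $\omega$ and $a_0\in\{-\infty,+\infty\}$, we solve these equations in the form

$$\begin{aligned}P(a,w)&=\omega(w)+\int_{a_0}^ab(a')\,Q(a',w)\,\mathrm da',\\ Q(a,w)&=\int_{a_0}^ab(a')\,P\big(a',w-2(a-a')\big)\,\mathrm da'.\end{aligned}\tag{12}$$

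The $n$th term of the Picard series is at most $(\int|b|)^n/n!$ times the supremum of $|\omega|$ over a half-line. That half-line is $(-\infty,w]$ if $a_0=-\infty$, and $[w,\infty)$ if $a_0=+\infty$. Derivatives in $w$ solve (12) with the differentiated profile, and the differential equations then give $P,Q\in C^2$. For the profiles below, these facts give existence, the size bound and property 1.

*Pair 3:* Take $a_0=-\infty$. Let $\omega$ vanish on $(-\infty,t]$, with $0\le\omega''\le2$ everywhere and $\omega''=2$ on $[t+h,\infty)$. Then $\omega$ is nondecreasing and $(w-t-h)_+^2\le\omega\le(w-t)^2$. The Picard bound gives $|\eta^3|\lesssim\omega$.

If $b>0$, all Picard terms are nonnegative, so $\eta^3\gtrsim\omega$. If $b<0$, note that the terms of $P$ contain an even number of factors $b$, and those of $Q$ an odd number. Hence $P_w\ge\omega'$ and $Q_w\le0$, which gives

$$\eta^3_q=G^3_p\ge\sqrt c\,\omega'(w)\gtrsim\partial_q\,\omega(w).$$

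Integrating from $q=-\infty$ again yields $\eta^3\gtrsim\omega$.

*Pairs 1 and 2:* Take $a_0=+\infty$ and $\omega=\chi_n'$ for $n=1,2$, where

$$\chi_1=h\,\chi\big(\tfrac{w-t}h\big),\qquad\chi_2=(w-t)\,\chi\big(\tfrac{w-t}h\big).$$

With $\tau(a)=-\int_a^\infty b^2=\mathcal O(\varepsilon)$, define

$$P_0^n=\chi_n'+\tfrac12\tau\chi_n,\qquad Q_0^n=\tfrac12b\chi_n.$$

These functions are $\mathcal O(1)$, are supported in $t-h\le w\le t$, and satisfy the first equation of (12) exactly. Moreover,

$$(\partial_a+2\partial_w)Q_0^n-bP_0^n=\tfrac12(b'-b\tau)\chi_n.$$

Integrating along lines of constant $w-2a$ shows that they satisfy the second equation with error at most $\sup|b'-b\tau|\int|\chi_n|\lesssim\varepsilon^2h^2$. The Picard bound, applied to the difference, gives $|P^n-P_0^n|+|Q^n-Q_0^n|\lesssim\varepsilon^2h^2$ everywhere. Finally,

$$\begin{aligned}G^1\eta^2-G^2\eta^1&=2(P^1Q^2-P^2Q^1),\\ 2(P_0^1Q_0^2-P_0^2Q_0^1)&=b(\chi_1'\chi_2-\chi_2'\chi_1)=-b\,h\,\chi\big(\tfrac{w-t}h\big)^2.\end{aligned}$$

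Since $b$ has constant sign, property 3 follows. ∎

Combining the last two lemmas gives our main estimate, which we state in the original variables.

**Lemma 5.** *Let $|y|,\varepsilon\lesssim1$. Suppose (5) holds with $\varphi=\varphi_y$ for $K$ consecutive values of $k$, with $\|U^k\|,\|U^{k+1}\|\le\varepsilon$. Then, for every $h\in(0,1]$,*

$$\sum_k\frac{\operatorname{Var}(U^k)}{\varepsilon^2}\lesssim hK+\frac{C_h}\varepsilon\Big[N+\sum_k\Big(\frac{\sqrt{d_k}}\varepsilon+\frac{Nd_k}{\varepsilon^2}+\frac{N\|s^k\|}\varepsilon\Big)\Big].$$

*Proof.* Let $B$ denote the bracket, and rescale by $\varepsilon$. By Chebyshev's inequality, there is a constant $R_0$ such that $S_k=\{i:|a(q_i^k)|+|p_i^k|\le R_0\}$ contains at least $N/2$ nodes.

Take the pairs of Lemma 4 with $t\in[-R_0,R_0+1]$. By property 1, two of the three terms of $\Lambda_k$ vanish. Properties 2 and 3 then give

$$\Lambda_k\ge c_0\big\langle(w-t-h)_+^2\big\rangle\big\langle|b|h\chi(\tfrac{w-t}h)^2\big\rangle-C\varepsilon^2h^2\big\langle\mathbf 1_{[t-h,t]}(w)\big\rangle-C\varepsilon^4h^4.$$

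Integrate the right side over $t$. The negative terms contribute $\mathcal O(\varepsilon h^3)$. For $i\in S_k$, the function $|b|h\chi((w_i-t)/h)^2$ is supported in $w_i\le t\le w_i+h$, and its integral is at least $c_0\varepsilon h^2$ by (11). Lemma 3 gives $\sum_k\Lambda_k\le C_hB$ for each $t$. Dividing by $\varepsilon h^2$, we find

$$\sum_k\frac1{N^2}\sum_{i\in S_k}\sum_j(w_j^k-w_i^k-2h)_+^2\lesssim hK+C_hB/\varepsilon.$$

We may remove the shift $2h$, because $z_+^2\le2(z-2h)_+^2+8h^2$. Summing over the four choices of $w$ gives

$$\sum_w(w_j-w_i)_+^2=2(a_j-a_i)^2+2(p_j-p_i)^2\gtrsim|U_j-U_i|^2.$$

For every $i$, the mean of the last expression over $j$ is at least $\operatorname{Var}(U)$. ∎

We first apply Lemma 5 to consensus, where all $f_i=0$. In this case (RLC) conserves the total charge, so the candidate limit is

$$x^\infty=(\psi')^{-1}\big(\langle\psi'(x^1)\rangle\big).$$

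To compute an ordinary average, each node stores its datum as the charge $\psi'(x_i^1)$ and reports $\psi'(x_i^k)$.

**Theorem 1 (Consensus).** *Suppose Assumption 1 holds with all $f_i=0$. Then the iterates of (RLC) satisfy*

$$\|x^k-x^\infty\|\le C\,\frac Nk\qquad\text{for all }k\ge1.$$

*Proof.* Take $y=x^\infty$, so $|y|\lesssim1$. Then $s^k=0$, and both components of $U^k$ have mean zero. By Lemma 2, $W_k=W_y(U^k)\lesssim1$ is nonincreasing and comparable to $\operatorname{Var}(U^k)$.

Fix $j$ with $W_j>0$, and choose $\varepsilon=C\sqrt{W_j}$ so that $\|U^k\|\le\varepsilon$ for all $k\ge j$. Lemma 2 gives $\sum_{k\ge j}d_k\lesssim\varepsilon^2$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\frac{W_{j+K}}{W_j}\lesssim h+C_h\frac{N+\sqrt K}{\varepsilon K}.$$

Let $K=\lceil C'N/\varepsilon\rceil$. If $\varepsilon\ge1/N$, the last fraction is at most $1/C'+1/\sqrt{C'}$. Choosing first $h$ small and then $C'$ large gives $W_{j+K}\le W_j/4$. If $\varepsilon<1/N$, then $K\ge C'N^2$, while (1) gives $KW_{j+K}\lesssim N^2W_j$. The same conclusion follows.

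Starting from $k_0=1$, we obtain times $k_n$ and bounds $\varepsilon_n$ with

$$\varepsilon_{n+1}\le\varepsilon_n/2,\qquad k_{n+1}-k_n\lesssim N/\varepsilon_n.$$

If some $\varepsilon_n=0$, the iteration has reached its limit and we stop. Summing a geometric series gives $k_{n+1}\lesssim N/\varepsilon_n$. Hence, for $k_n\le k<k_{n+1}$, we have $\|x^k-x^\infty\|\le\|U^k\|\le\varepsilon_n\lesssim N/k$. ∎

The entropy has unbounded curvature and violates Assumption 1. It is still accelerated when the total initial error is bounded.

**Corollary 1 (Entropy and other mirror maps).** *Let all $f_i=0$, let $u^1=0$, and keep Part 1 of Assumption 1. Let $\psi$ be $1$-strongly convex on an interval and $C^4$ near an interior point $x^\infty$, with $\psi'''(x^\infty)\ne0$. There are $c_0,C>0$, independent of $N$, such that*

$$\langle\psi'(x^1)\rangle=\psi'(x^\infty),\quad\sum_i(x_i^1-x^\infty)^2\le c_0\quad\Longrightarrow\quad\sum_i(x_i^k-x^\infty)^2\le C\frac{N^3}{k^2}.$$

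*Proof.* Near $x^\infty$, the function $\psi''\ge1$ is strictly monotone, so $\psi''(x^\infty)>1$. Extend $\psi'''$ from a small neighborhood of $x^\infty$ to a nonvanishing $C^1$ function on $\mathbb R$ that is bounded, has bounded derivative, and has small integral. Integrating gives a mirror map that satisfies Assumption 1 and equals $\psi$ on that neighborhood.

For this map, Lemma 2 gives $\sum_i(x_i^k-x^\infty)^2\lesssim c_0$. If $c_0$ is small, all iterates stay in the neighborhood. They are then stationary points, and hence the unique minimizers, of the mirror steps for $\psi$. Apply Theorem 1. ∎

For example, with $\psi(x)=x\ln x$ on $[0,1]$, the total squared error falls below any fixed tolerance in $\mathcal O(N^{3/2})$ steps.

**Remark 2.** Theorem 1 applies coordinatewise to separable mirror maps on $\mathbb R^n$. It also holds on a path, since a trajectory on a path extends by reflection to one on a ring with $2N$ nodes.

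## V. Distributed Smooth Objective Optimization

With objective functions, the consensus value moves, and it may approach $x^\star$ very slowly. We therefore compare the network with a centralized mirror descent trajectory, which we restart whenever the error has halved. The restarts belong to the analysis only.

**Theorem 2 (Smooth objectives).** *Under Assumption 1, the iterates of (RLC) satisfy*

$$\|x^k-\langle x^k\rangle\|+|F'(\langle x^k\rangle)|\le C\sqrt{N/k}\qquad\text{for all }k\ge1.$$

*Proof.* All $f_i'$ are nondecreasing, so $\sum_i|f_i'(y')-f_i'(y)|=|F'(y')-F'(y)|$. Consequently,

$$\|\pi(y')-\pi(y)\|\le2\alpha|F'(y')-F'(y)|.\tag{13}$$

Also $\|\pi(x^\star)\|\le\alpha R$, so Lemma 2 gives $\|U_{x^\star}^k\|\lesssim1$. Hence a fixed compact interval $Y$ contains $x^\star$ and all $\langle x^k\rangle$. Define

$$E_k=\min_{y\in Y}\big(\|U_y^k\|+|F'(y)|\big)\lesssim1.$$

The left side of the theorem is $\mathcal O(E_k)$. If $E_j=0$, the state is an equilibrium, so we fix $j$ with $E_j>0$.

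*Part 1): The error stays $\mathcal O(E_j)$.* Let $y^j$ attain $E_j$, and set

$$\psi'(y^{k+1})=\psi'(y^k)-\alpha F'(y^k)/N,\qquad k\ge j.$$

The map $\psi'-\alpha F'/N$ is increasing. Thus $y^k$ moves monotonically toward $x^\star$ without passing it. With $\gamma_k=|y^{k+1}-y^k|$ and $\nu_k=|F'(y^{k+1})-F'(y^k)|$, this gives

$$\sum_k\gamma_k\lesssim1,\qquad\sum_k\nu_k\le E_j,\qquad|F'(y^k)|\le E_j,\qquad\sum_k|F'(y^k)|\lesssim N.\tag{14}$$

Write $U^k=U_{y^k}^k$ and $W_k=W_{y^k}(U^k)$, and define $g^k$ by (6) with $y=y^k$. The motion of $y^k$ cancels the term $\alpha F'(y^k)/N$ in (6). So $U^{k+1}$ is the update in Lemma 2, except that its second component is shifted by

$$\zeta^k=D\big(\varphi_{y^{k+1}}(q^{k+1})-\varphi_{y^k}(q^{k+1})\big)+\pi(y^k)-\pi(y^{k+1}).$$

Since $\psi'''$ is bounded, $|\varphi_{y'}(q)-\varphi_y(q)|\lesssim|y'-y||q|$. Together with (13), this gives

$$\|\zeta^k\|\lesssim\gamma_k\sqrt{W_k}+\nu_k,\qquad|W_{y'}(U)-W_y(U)|\lesssim|y'-y|\|U\|^2.$$

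Lemma 2 therefore implies

$$W_{k+1}\le W_k-c_0\big(d_k+N\|g^k\|^2\big)+C\big(\gamma_k+\nu_k/E_j\big)\big(W_k+E_j^2\big).$$

By (14) and the discrete Gronwall inequality,

$$\|U^k\|\lesssim E_j,\qquad E_k\lesssim E_j\quad(k\ge j),\qquad\sum_{k\ge j}\big(d_k+N\|g^k\|^2\big)\lesssim E_j^2.\tag{15}$$

*Part 2): The variance becomes small.* Let $\varepsilon=CE_j$ with $C$ large, and let $K=\lceil C'N/\varepsilon^2\rceil$ with $C'\geq1$. Split $[j,j+K)$ into $\mathcal O(1/\varepsilon)$ intervals, on each of which $y^k$ stays within $E_j$ of its first value $\hat y$. On such an interval,

$$\hat U^k=U^k+\big(\psi'(y^k)-\psi'(\hat y),\,0\big)$$

solves (5) with $\varphi=\varphi_{\hat y}$ and

$$s^k=\big(-g^k-\alpha F'(y^k)/N,\ \ \pi(y^k)-\pi(y^{k+1})\big).$$

It has the same variance and differences as $U^k$. Since $\gamma_k\lesssim E_j$, its norm is at most $\varepsilon$ on the interval and at the next time.

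By (13)–(15), the sum of $\|s^k\|$ over $[j,j+K)$ is $\mathcal O(1+\varepsilon\sqrt{K/N})$. The brackets in Lemma 5, summed over all the intervals, are therefore $\mathcal O(N/\varepsilon+\sqrt{NK})$. Hence

$$\frac1K\sum_{k=j}^{j+K-1}\operatorname{Var}(U^k)\lesssim\varepsilon^2\big(h+C_h/\sqrt{C'}\big).\tag{16}$$

*Part 3): The error halves.* Let $y'=\langle x^k\rangle$. Then $\|x^k-y'\|^2\lesssim\operatorname{Var}(U^k)$. Comparing $f_i'(y')$ and $f_i'(y^k)$ through $f_i'(x_i^k)$ gives

$$|F'(y')-F'(y^k)|\le\beta\|x^k-y'\|+N\|g^k\|/\alpha.$$

Use $y'$ in the definition of $E_k$. By (13) and $\langle p^k\rangle=0$,

$$E_k^2\lesssim\operatorname{Var}(U^k)+N^2\|g^k\|^2+F'(y^k)^2.$$

By (14) and (15), the last two terms have average $\mathcal O(\varepsilon^2/C')$ over $[j,j+K)$. Choose $h$ small and then $C'$ large in (16). It follows that $E_k\le E_j/2$ for some $k\le j+\mathcal O(N/E_j^2)$.

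As in Theorem 1, iterating gives times $k_n$ with $k_{n+1}\lesssim N/E_{k_n}^2$. For $k_n\le k<k_{n+1}$, inequality (15) yields $E_k\lesssim E_{k_n}\lesssim\sqrt{N/k}$. ∎

## VI. Lower Bounds

We now compare Theorem 1 with what linear methods can achieve. Let all $f_i=0$ and $u^1=0$. Let $k^\star(N,\delta)$ be the first time from which $\|x^k-x^\infty\|\le\delta$ holds permanently, for every $x^1\in[-R,R]^N$.

**Theorem 3 (Sharpness).** *Under Assumption 1, there is $\delta_0>0$ such that*

$$k^\star(N,\delta)=\Theta(N/\delta)\qquad\text{for }1/N\le\delta\le\delta_0.$$

*If instead $\psi$ is quadratic with $\psi''\geq1$, then $k^\star(N,\delta_0)\gtrsim N^2$ for some $\delta_0>0$.*

*Proof.* The upper bound is Theorem 1. For the lower bounds, take $y=0$ and $q_j^1=\varepsilon\cos(2\pi j/N)$, where $\varepsilon=C'\delta\le R$. Then $x^\infty=0$, and Lemma 2 gives $\|U^k\|\lesssim\varepsilon$.

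Put $\lambda=2\sin(\pi/N)$. Let $\hat q,\hat v,\hat n$ be the normalized Fourier coefficients of $q$, $v$ and $\bar Dp/\lambda$ at frequency $2\pi/N$. By (5),

$$\hat q^+=\hat q+\lambda\hat n-\theta\lambda^2\hat v,\qquad\hat n^+=\hat n-\lambda\hat v^+.\tag{17}$$

With $c_*^2=\varphi_0'(0)$ and $\Gamma=\sup|\psi'''|$, we have $\hat v=c_*^2\hat q+\mathcal O(\Gamma\varepsilon^2)$. Thus $Z=(c_*\hat q,\hat n)$ obeys

$$Z^+=\begin{pmatrix}1&c_*\lambda\\-c_*\lambda&1\end{pmatrix}Z+\mathcal O\big(\varepsilon/N^2+\Gamma\varepsilon^2/N\big).$$

The matrix does not decrease norms, and $|Z^1|=c_*\varepsilon/2$. Hence $|Z^k|\ge c_*\varepsilon/4$ whenever $k-1\le c_0\min\{N^2,N/(\Gamma\varepsilon)\}$.

Suppose the error stays at most $\delta$ from such a time $k$ on. Then $|\hat q|,|\hat v|\lesssim\delta$ from that time on. Summing (17) over $\lceil1/\lambda\rceil$ steps gives $|\hat n^k|\lesssim\delta$, so $|Z^k|\lesssim\delta$. This is impossible for large $C'$. Both claims follow, since $\Gamma=0$ in the quadratic case. ∎

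In particular, Theorems 1 and 2 both fail for quadratic mirror maps. More linear memory does not repair this. Consider any protocol

$$z_i^{k+1}=\sum_{|j|\le J}A_jz_{i+j}^k,\qquad z_i^0=\mathbf b\,x_i,\qquad\text{with output }\mathbf c^\top z_i^k,\tag{18}$$

where $J$, the real matrices $A_j$ and the real vectors $\mathbf b,\mathbf c$ are independent of $N$, $i$ and $k$.

**Theorem 4 (Linear protocols).** *Suppose the outputs of (18) converge to $\langle x\rangle$ on every ring, for every input $x$. Then there is $\delta_0>0$ such that, for all large $N$, some $x\in[-1,1]^N$ has root-mean-square output error at least $\delta_0$ at some time $k\ge N^2$.*

*Proof.* Constants in this proof depend on the protocol. The input $e^{\mathrm i\xi j}$ is multiplied at time $k$ by $t_k(\xi)=\mathbf c^\top A(\xi)^k\mathbf b$, where $A(\xi)=\sum_jA_je^{\mathrm i\xi j}$. By hypothesis, $t_k(0)\to1$, and $t_k(\xi)\to0$ for $\xi\in2\pi(\mathbb Q\setminus\mathbb Z)$.

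Write $\mathbf c^\top(\zeta I-A(\xi))^{-1}\mathbf b$ in lowest terms as a rational function of $\zeta$ over $\mathbb C(e^{\mathrm i\xi})$, with monic denominator $\Pi(\zeta,\xi)$. Since $\Pi$ divides the characteristic polynomial, Gauss's lemma shows that its coefficients are trigonometric polynomials. The sequence $t_k(\xi)$ satisfies the linear recurrence with polynomial $\Pi(\cdot,\xi)$. Outside a discrete set of $\xi$, every root of $\Pi$ is a pole of the rational function. By density and continuity, all roots lie in the closed unit disc for all real $\xi$.

Near $\xi=0$, factor $\Pi=\Pi_1\Pi_2$, where $\Pi_1$ collects the roots that have modulus one at $\xi=0$. Each such root has a convergent Puiseux expansion

$$\ln\zeta=\mathrm i\theta_0+\sum_{s>0}a_s\xi^s.$$

Discard the term $a_1\xi$ if $a_1$ is purely imaginary, and let $a_s\xi^s$ be the first remaining nonzero term, if there is one. Considering all branches and both signs of $\xi$ gives $\operatorname{Re}(a_se^{\mathrm i\pi ns})\le0$ for every integer $n$. If $s<2$, these numbers sum to zero over a period, so they all vanish. This forces $s=1$ and $a_1$ purely imaginary, which was excluded. Hence the roots of $\Pi_1$ satisfy $|\zeta|\ge1-C\xi^2$.

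Apply $\Pi_2$, as a polynomial in the time shift, to $t_k$. The resulting sequence $\tilde t_k$ satisfies the recurrence $\Pi_1$. At $\xi=0$ it converges to $\Pi_2(1,0)\ne0$. A convergent solution of a recurrence whose roots all have modulus one is constant. So $|\tilde t_0(\xi)|\ge c_0$ for small $\xi$.

Take $\xi=2\pi/N$. The sequence $n\mapsto\tilde t_{nN^2}$ satisfies the recurrence with polynomial $\prod_\zeta(X-\zeta^{N^2})$, where $\zeta$ runs over the roots of $\Pi_1$. Its coefficients are bounded, and its constant term is bounded away from zero. Thus $|\tilde t_{nN^2}|\gtrsim1$ for some $n\ge1$, and so $|t_k(\xi)|\gtrsim1$ for some $k\ge N^2$. The real or the imaginary part of $e^{\mathrm i\xi j}$ is the required input, as both have mean zero. ∎

## VII. Conclusion

On a ring, nonlinear capacitors reduce the consensus time of (RLC) from order $N^2$ to order $N$ at any fixed small accuracy, without an iteration counter or knowledge of $N$. The same scaling holds for averages of smooth convex losses.

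The gain concerns absolute accuracy. It disappears at $\delta\approx1/N$, and methods tuned to $N$ have a better dependence on $\delta$. Our proofs are limited to one-dimensional networks with uniform weights and to separable mirror maps, and they cover the entropy only as in Corollary 1. It remains open whether the effect holds on grids or for the entropy on a full simplex, and whether the rate in Theorem 2 is sharp.

## References

[1] Y. Yu and B. Açıkmeşe, "RLC circuits based distributed mirror descent method," *IEEE Control Syst. Lett.*, 2020. arXiv:1911.06273.

[2] Y. Yu, B. Açıkmeşe, and M. Mesbahi, "Mass-spring-damper networks for distributed optimization in non-Euclidean spaces," *Automatica*, 2020. arXiv:1808.01999.

[3] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[4] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

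[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[6] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, 2020.

[7] J. Qiu, Z. Zeng, L. Mei, and J. Zhang, "A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis," arXiv:2603.12838, 2026.

[8] J. Glimm and P. D. Lax, *Decay of Solutions of Systems of Nonlinear Hyperbolic Conservation Laws*, Mem. Amer. Math. Soc., no. 101, 1970.

[9] G.-Q. Chen and H. Frid, "Decay of entropy solutions of nonlinear conservation laws," *Arch. Ration. Mech. Anal.*, 1999.

[10] L. Talamini, "Strong time regularity and decay of $L^\infty$ solutions to $2\times2$ systems of conservation laws," arXiv:2507.18427, 2025.

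[11] L. Tartar, "Compensated compactness and applications to partial differential equations," in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*, 1979.

[12] R. J. DiPerna, "Convergence of approximate solutions to conservation laws," *Arch. Ration. Mech. Anal.*, 1983.

[13] D. Serre, "La compacité par compensation pour les systèmes hyperboliques non linéaires de deux équations à une dimension d'espace," *J. Math. Pures Appl.*, 1986.

[14] F. Golse and B. Perthame, "Optimal regularizing effect for scalar conservation laws," *Rev. Mat. Iberoam.*, 2013.

[15] Ya. I. Kanel', "On a model system of equations of one-dimensional gas motion," *Differ. Uravn.*, 1968.
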